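# SOLVING EIGENVALUE PROBLEMS AND SHIFTED LINEAR SYSTEMS BY GRAM–SCHMIDT ORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The Arnoldi process with one modified Gram–Schmidt pass per step is analysed in floating point arithmetic, with no assumption on the orthogonality or the rank of the computed basis.

For eigenvalue problems, reorthogonalization in every step can be replaced by a truncated singular value decomposition of a small triangular matrix. In the resulting Krylov–Schur method, only the vectors kept at a restart and one residual vector per cycle are orthogonalized again. For every $A$, the Ritz values of cycle $\nu$ are exact for a Krylov decomposition of $A+E$ with a well conditioned basis, where

$$\|E\|_2/\|A\|_2\le 4\sqrt k\,\nu\tau ,$$

as long as this bound is at most one. Here $k$ is the size of the basis, and the truncation tolerance $\tau$ must exceed the machine unit by a factor polynomial in the dimensions.

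For linear equations, the unmodified process gives, from a single basis, backward stable GMRES solutions of all numerically non-singular systems $(A-zI)x=b$, errors being measured relative to $\|A\|_2+|z|$. For a matrix of order $n$ this takes at most $2n-1$ steps. In the normwise model of rounding errors, $2n-2$ steps are not always enough.

*Key words:* Arnoldi process, eigenvalues, shifted linear equations, orthogonalization.

## 1. Introduction.

Let $A$ be a complex $n\times n$ matrix and $b$ a unit vector. The Arnoldi process [1] orthogonalizes $b,Aq_1,Aq_2,\dots$ in turn, where $q_1,q_2,\dots$ are the unit vectors that it produces. After $j$ steps

$$AQ_j=Q_{j+1}H_j,\qquad Q_j=(q_1,\dots,q_j),\tag{1.1}$$

with a $(j+1)\times j$ Hessenberg matrix $H_j$. This one relation serves for all the systems $(A-zI)x=b$, see [7], and for the eigenvalue problem. In the latter case the process is restarted [15], [16], and one works with *Krylov decompositions*

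$$AV=VG+wf^*,\qquad V^*w=0 .\tag{1.2}$$

Here $V$ has full column rank, $w$ and $f$ are vectors, and the eigenvalues of $G$ are the Ritz values of $A$ on the range of $V$.

Björck [3] showed that the modified Gram–Schmidt procedure loses orthogonality in proportion to the condition number, and that least squares problems can nevertheless be solved without reorthogonalization. We ask how far this conclusion extends to (1.1) and (1.2).

For the single system $Ax=b$ the answer is known. Greenbaum, Rozložník and Strakoš [9] showed that the basis stays linearly independent until GMRES has converged. Paige, Rozložník and Strakoš [14] proved that, if $A$ is numerically non-singular, a backward stable solution is reached within $n$ steps. These arguments end where the basis loses its rank. That may happen long before a shifted system or an eigenvalue has converged.

For eigenvalues, two ways of avoiding the difficulty have been used. One is to reorthogonalize, as in Sorensen's method [15]. Stewart's backward error theorem for the Krylov–Schur method [16] is proved in this setting. The other is to keep the basis well conditioned by random sketching [2], for which Grigori, Kressner, Shao and Simunec [10] have obtained an analogous theorem.

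In this paper the basis is allowed to become singular. Theorem 6.1 shows that a well conditioned Krylov decomposition of a matrix near $A$ can still be extracted. The backward error bound grows only linearly with the number of restarts. Theorem 7.1 limits what is lost in the extraction. Theorem 8.1 extends the result of [14] to all shifts for which $A-zI$ is numerically non-singular, with $2n-1$ steps in place of $n$. Theorem 9.1 shows that this number is best possible under our assumptions on the rounding errors.

Several ingredients are known. The starting point is an estimate in Section 6 of [3] which needs no assumption on the rank. Lemma 4.2 is a form of the augmented factorization of Björck and Paige [4] and Paige [13]. Giraud, Gratton and Langou [8] showed that the large part of the loss of orthogonality is tied to the small singular values. The correction of the last column in step (c) below is used in [5] and [10]. Our truncation is related to the purification of Meerbergen and Spence [12]. What we believe to be new is that the truncation preserves the Krylov structure at the level of the rounding errors, the control of these errors under restarts, and the determinant argument of Section 8 together with its sharpness.

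## 2. Description of the algorithms.

All norms are spectral norms. We scale so that $\|A\|\le1$ and $\|b\|=1$, and we consider shifts with $|z|\le1$. For a larger shift one divides $A$, $H_j$ and $z$ by $|z|$ in the analysis.

*Modified Gram–Schmidt:*

Column number $j$, say $a^{(1)}$, is reduced by

$$r_{ij}=q_i^*a^{(i)},\qquad a^{(i+1)}=a^{(i)}-r_{ij}q_i,\qquad 1\le i<j,$$

and then $r_{jj}=\|a^{(j)}\|$, $q_j=a^{(j)}/r_{jj}$. If $a^{(j)}=0$ we take $r_{jj}=0$ and any unit vector $q_j$. A column may depend on the vectors $q_i$ already computed.

*Shifted systems:*

The procedure is applied to $b,Aq_1,\dots,Aq_j$ and gives the triangular factor $(r_{11}e_1,H_j)$. Let $I_j$ be the unit matrix of order $j$ with a zero row appended, and put $H_j(z)=H_j-zI_j$. The GMRES solution is

$$x_j(z)=Q_jy,\qquad\text{where } y \text{ minimizes } \|e_1-H_j(z)y\| .\tag{2.1}$$

*Restarted eigenvalue method:*

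Fix a basis size $k$ and a tolerance $\tau$, and put $\tau_\nu=\sqrt\nu\,\tau$. Let $t$ be the number of binary digits in the arithmetic.

Cycle $\nu$ receives an $n\times(p+1)$ matrix $X$ and a $(p+1)\times p$ matrix $B$, $0\le p<k$, such that $AX_p\approx XB$. Here $X_p$ consists of the first $p$ columns of $X$. The first cycle has $p=0$ and $X=b$. Put $m=k-p-1$.

**(a)** Apply the modified Gram–Schmidt procedure once to

$$M=(X,\,Aq_{p+1},\dots,Aq_{k-1}),$$

obtaining $Q=Q_k$ and $R$, and compute $a=Aq_k$. Write

$$R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad 
H=\begin{pmatrix}R_{11}BR_p^{-1}&R_{12}&0\\0&R_{22}&0\end{pmatrix}.$$

Here $R_{11}$ has order $p+1$, $R_p$ is its leading block of order $p$, and $H$ has order $k$.

**(b)** Let the columns of $Y_2$ be the left singular vectors of $R_{22}$ whose singular values exceed $\tau_\nu$. Let $\sigma$ be the least of these singular values and the number 1. Put

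$$Y=\operatorname{diag}(I,Y_2),\qquad V=QY,\qquad f=Y^*e_k .$$

The matrix $V$ is kept in factored form.

**(c)** Starting from $s=0$, perform $s:=s+V^*(a-Vs)$ a total of

$$\ell=\lceil t/\log_2(4\sigma/\tau)\rceil$$

times. Put $w=a-Vs$ and $G=Y^*HY+sf^*$.

**(d)** Compute a Schur form $G=ZTZ^*$ with the wanted Ritz values first. Stop if $\|w\|\le\tau$. Otherwise let $Z_1$ consist of the first $p'<k$ columns of $Z$, and let $T_1$ be the corresponding block of $T$. The next cycle receives

$$X'=(VZ_1,\ w/\|w\|),\qquad B'=\begin{pmatrix}T_1\\ \|w\|f^*Z_1\end{pmatrix}.$$

In exact arithmetic, and when nothing is discarded in (b), this is a cycle of the Krylov–Schur method.

A small example shows both difficulties that we have to meet. Ignoring the scaling, let $A=\operatorname{diag}(1,2)$ and $b=(1,\mu)^T$, where $\mu$ is the largest power of two with $2\mu^2<2^{-t}$. With rounding to nearest, the only errors are that $1+\mu^2$ and $1+2\mu^2$ become 1 and that $2-2\mu^2$ becomes 2. The stored results are

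$$Q_3=\begin{pmatrix}1&0&-1\\ \mu&1&0\end{pmatrix},\qquad 
H_3=\begin{pmatrix}1&2\mu&-1\\ \mu&2&\mu\\0&2\mu&0\\0&0&0\end{pmatrix}.$$

The square part of $H_3$ has an eigenvalue near zero. Its residual estimate vanishes, although it has no relation to the spectrum of $A$. Moreover, for $z=2+\mu$ we get $x_2(z)\approx(-1,-1/5)^T$, with a residual of about $0.8\mu$. Thus after $n=2$ steps the backward error is still of order $2^{-t/2}$.

In this example, with $k=3$, the singular values of $R_{22}$ are approximately $2$ and $\mu^2$. Step (b) discards the second and gives $V\approx(q_1,\,q_2+\mu q_3)$, whose columns are orthogonal.

## 3. Basic definitions for the error analysis.

From now on all symbols denote computed quantities, with one convention taken from [3]: $q_j$ is the exact unit vector in the direction of the stored vector.

We assume that there is a number $\varepsilon\ge2^{-t}$ with the following properties. The stored vector is within $\varepsilon$ of $q_j$, and

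$$\|\mathrm{fl}(Aq_j)-Aq_j\|\le\varepsilon .\tag{3.1}$$

In an elementary projection

$$|r_{ij}-q_i^*a^{(i)}|\le\varepsilon\|a^{(i)}\|,\qquad 
\|a^{(i+1)}-a^{(i)}+r_{ij}q_i\|\le\varepsilon\|a^{(i)}\| ,\tag{3.2}$$

and in the normalization

$$\|a^{(j)}-r_{jj}q_j\|\le\varepsilon\|a^{(j)}\| .\tag{3.3}$$

We write $O(x)$ for a scalar, vector or matrix of norm at most $c(k)x$, where $c$ is a fixed polynomial and $k$ is the largest number of basis vectors. In Sections 8 and 9, $k=2n$. *The polynomial never depends on $A$, $b$, $z$, $\varepsilon$, $\tau$ or $\nu$.* We assume that $c(k)\varepsilon\le1$ for the finitely many polynomials for which this is needed. The hypotheses of the theorems imply this.

The remaining operations are assumed to have their usual normwise accuracy:

- Matrix products and well conditioned triangular solves, with data of size $O(1)$, have errors $O(\varepsilon)$.
- A computed singular value decomposition, Schur form or least squares solution is exact for data perturbed by $O(\varepsilon)$.
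- Computed unitary factors are within $O(\varepsilon)$ of the exact factors for the perturbed data. We let $Y$ and $Z$ denote these exact factors.

Barring underflow and overflow, standard floating point arithmetic satisfies these assumptions with $\varepsilon=\text{const}\cdot n^{3/2}2^{-t}$; see [11], [17], and Section 4 of [3].

Finally, $U$ denotes the strictly upper triangular part of $Q^*Q$, so that

$$Q^*Q=I+U+U^* .\tag{3.4}$$

The corresponding matrix for $Q_j$ is $U_j$. Note that $\|Q\|\le\sqrt k$ and $\|U\|\le k$.

## 4. Errors in the factorization.

The first lemma is due to Björck [3]. We include the short proof, since it is essential that no condition on the rank enters.

**LEMMA 4.1.** *If the procedure is applied to a matrix $M=O(1)$ with at most $k$ columns, then*

$$QR=M+O(\varepsilon),\qquad UR=O(\varepsilon),\qquad R^*R=M^*M+O(\varepsilon).\tag{4.1}$$

*Proof.* Consider column $j$. By (3.2), $a^{(i+1)}$ is within $2\varepsilon\|a^{(i)}\|$ of an orthogonal projection of $a^{(i)}$. Hence all $a^{(i)}$ and $r_{ij}$ are $O(1)$. Summing (3.2) and (3.3) gives

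$$a^{(i)}=\sum_{l=i}^jr_{lj}q_l+O(\varepsilon).$$

The case $i=1$ is the first relation. For $i<j$, multiplication by $q_i^*$ gives

$$q_i^*a^{(i)}=r_{ij}+(UR)_{ij}+O(\varepsilon),$$

so $(UR)_{ij}=O(\varepsilon)$ by (3.2). The other entries of $UR$ vanish. The third relation follows from $R^*R=(QR)^*QR-R^*(UR)-(UR)^*R$. ∎

The next lemma shows that a vector cannot be nearly annihilated by both $Q$ and $U$.

**LEMMA 4.2.** *For every vector $y$,*

$$\tfrac12\|y\|\le\big(\|Qy\|^2+\|Uy\|^2\big)^{1/2}\le k\|y\| .\tag{4.2}$$

*Proof.* By (3.4) the middle term equals $\|(I+U)y\|$. The upper bound holds since the entries of $I+U$ have modulus at most one. The lower bound follows from $\operatorname{Re}\,y^*(I+U)y=\frac12(\|y\|^2+\|Qy\|^2)$. ∎

## 5. Orthogonality of the truncated basis.

We now consider one cycle of the eigenvalue method. Although $Q$ may be singular, it is nearly isometric on the range of $Y$.

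**LEMMA 5.1.** *There is a polynomial $c_1$ with the following property. Suppose that $\tau\ge c_1(k)\varepsilon$, $\tau_\nu\le1$ and*

$$\|X^*X-I\|\le\tfrac12 .\tag{5.1}$$

*Then*

$$\|R_{11}^{-1}\|\le2,\qquad Q_{p+1}^*Q_{p+1}=I+O(\varepsilon),\tag{5.2}$$

$$\eta:=\|V^*V-I\|\le\frac{\tau}{4\sigma}\le\frac1{4\sqrt\nu},\tag{5.3}$$

*and, with $V^+=(V^*V)^{-1}V^*$ and $\hat w=a-VV^+a$,*

$$s=V^+a+O(\varepsilon),\qquad w=\hat w+O(\varepsilon).\tag{5.4}$$

*Proof.* By (4.1), $R_{11}^*R_{11}=X^*X+O(\varepsilon)$, which bounds $R_{11}^{-1}$. Let $U_{11}$ be the leading block of $U$ of order $p+1$. From $U_{11}R_{11}=O(\varepsilon)$ we get $U_{11}=O(\varepsilon)$. This proves (5.2).

The second block column of $UR=O(\varepsilon)$ now gives

$$U\begin{pmatrix}0\\R_{22}\end{pmatrix}=U\begin{pmatrix}R_{12}\\R_{22}\end{pmatrix}-\begin{pmatrix}U_{11}R_{12}\\0\end{pmatrix}=O(\varepsilon).$$

The columns of $Y_2$ are left singular vectors of a matrix $R_{22}+O(\varepsilon)$, with singular values at least $\sigma$. Thus $Y_2=(R_{22}+O(\varepsilon))S$ with $\|S\|\le1/\sigma$. Since $\sigma\le1$, it follows that $UY=O(\varepsilon/\sigma)$ and

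$$V^*V-I=Y^*(UY)+(UY)^*Y=O(\varepsilon/\sigma).$$

For a sufficiently large $c_1$ this gives (5.3), because $\sigma\ge\tau_\nu$.

The iterates in (c) satisfy

$$s_{i+1}-V^+a=(I-V^*V)(s_i-V^+a)+O(\varepsilon)(1+\|s_i\|).$$

Since $\|V^+a\|\le2$ and $\eta\le\frac14$, induction gives $\|s_i-V^+a\|\le2$ for all $i$. Hence $\|s_\ell-V^+a\|\le2\eta^\ell+O(\varepsilon)$. The choice of $\ell$ makes $\eta^\ell\le2^{-t}\le\varepsilon$, and (5.4) follows. ∎

## 6. Errors in the computed Ritz values.

In the theorem, $T$ is the computed triangular matrix of step (d). Its diagonal consists of the computed Ritz values. The polynomial $c_1$ may have to be enlarged.

**THEOREM 6.1.** *Let $\|A\|\le1$ and $\tau\ge c_1(k)\varepsilon$, and let the Ritz values kept at each restart be chosen in any way. In every cycle $\nu$ with $4\sqrt k\,\nu\tau\le1$, the relations (5.1)–(5.4) hold, and there is a matrix $E$ such that*

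$$(A+E)V=V(ZTZ^*)+\hat wf^*,\qquad V^*\hat w=0,\qquad \|E\|\le4\sqrt k\,\nu\tau .\tag{6.1}$$

*Proof.* We use induction on $\nu$. The hypothesis is that the input of cycle $\nu$ satisfies (5.1) and

$$(A+E_0)X_p=XB,\qquad\|E_0\|\le\varphi:=4\sqrt k\,(\nu-1)\tau ,\tag{6.2}$$

for some $E_0$. This is trivial for $\nu=1$. It implies $\|B\|\le4$, and Lemma 5.1 applies.

By (4.1) and (5.2), $Q_p=X_pR_p^{-1}+O(\varepsilon)$ and $X=Q_{p+1}R_{11}+O(\varepsilon)$. Hence

$$AQ_p=Q_{p+1}R_{11}BR_p^{-1}-E_0Q_p+O(\varepsilon).$$

For $p<j<k$ we have $Aq_j=QRe_{j+1}+O(\varepsilon)$, and $Aq_k=a+O(\varepsilon)$. Together these relations read

$$AQ=QH+ae_k^*-(E_0Q_p,\,0)+O(\varepsilon).\tag{6.3}$$

The truncation affects only the block $R_{22}$ of $H$. Thus

$$(I-YY^*)H=D+O(\varepsilon),\qquad\|D\|\le\tau_\nu ,\tag{6.4}$$

where the first $p$ columns of $D$ are zero. Multiply (6.3) by $Y$, and use (6.4), (5.4) and $ZTZ^*=Y^*HY+sf^*+O(\varepsilon)$. We obtain

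$$AV=V(ZTZ^*)+\hat wf^*+\Gamma+O(\varepsilon),\qquad\Gamma=(\Gamma_1,\Gamma_2).\tag{6.5}$$

Here $\Gamma_1=-E_0Q_p$, and $\Gamma_2$ consists of the columns of $QDY$ after the first $p$. Therefore

$$\|\Gamma_1\|\le(1+O(\varepsilon))\varphi,\qquad\|\Gamma_2\|\le\sqrt k\,\tau_\nu .$$

By (6.5), the equality in (6.1) holds with a matrix $E=-\Gamma V^++O(\varepsilon)$.

We now show that the old error $\Gamma_1$ is amplified only to second order in $\eta$. Write $V^*V=I+N$, so that

$$(V^*V)^{-1}=I-N+N(I+N)^{-1}N .$$

The last term has norm at most $\frac43\eta^2$. By (5.2), the leading block of $N$ of order $p$ is $O(\varepsilon)$. For a unit vector $x$ put $u=\Gamma_1^*x$ and $v=\Gamma_2^*x$. Then

$$\begin{aligned}
\|(\Gamma V^+)^*x\|^2&=\begin{pmatrix}u\\v\end{pmatrix}^{\!*}(V^*V)^{-1}\begin{pmatrix}u\\v\end{pmatrix}\\
&\le\big(1+O(\varepsilon)+\tfrac43\eta^2\big)\|u\|^2+2\eta\|u\|\|v\|+\big(1+\eta+\tfrac43\eta^2\big)\|v\|^2 .
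\end{aligned}$$

Using $2\eta\|u\|\|v\|\le\eta^2\|u\|^2+\|v\|^2$ and $\eta\le\frac14$, we get

$$\|\Gamma V^+\|^2\le(1+O(\varepsilon))\big[(1+3\eta^2)\varphi^2+3k\nu\tau^2\big].\tag{6.6}$$

By (5.3), $3\eta^2\le1/(2\nu)$. The bracket is therefore at most

$$16k\tau^2\Big[(\nu-1)^2+\frac{\nu-1}2+\frac{3\nu}{16}\Big]\le16k\tau^2\big(\nu-\tfrac12\big)^2\le1 .$$

Consequently

$$\|E\|\le4\sqrt k\,\big(\nu-\tfrac12\big)\tau+O(\varepsilon).\tag{6.7}$$

This proves (6.1) when $c_1$ is large enough.

It remains to verify the hypothesis for the next cycle, if there is one. Since $\|w\|>\tau$ and $V^*w=O(\varepsilon)$, we have

$$\|X'^*X'-I\|\le\eta+O(\varepsilon/\tau)\le\tfrac12 .$$

Multiplying (6.1) by $Z_1$ gives $(A+E)X'_{p'}=X'B'+O(\varepsilon)$. As $X'_{p'}$ is well conditioned, a further change $O(\varepsilon)$ in $E$ makes this relation exact. By (6.7), the changed matrix still has norm at most $4\sqrt k\,\nu\tau$. None of the requirements on $c_1$ depends on $\nu$, and the induction is complete. ∎

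Let $Z_1$ be any leading group of Schur vectors, with triangular block $T_1$. By (6.1), the range of $VZ_1$ is invariant under

$$A+E-\hat w\,f^*Z_1(VZ_1)^+ .$$

The last term has norm at most $\frac2{\sqrt3}\|w\|\|f^*Z_1\|+O(\varepsilon)$, and $\|w\|\|f^*Z_1\|$ is the usual residual estimate. Thus *a group of Ritz values with a small residual estimate consists of eigenvalues, counted with multiplicity, of one matrix near $A$.* In this sense neither spurious values nor spurious copies occur. If the algorithm stops in (d), the statement applies to all the Ritz values.

The case $\nu=1$ is a backward error theorem for the unrestarted process. It holds for any number of steps, even when $k>n$.

## 7. Effect of the truncation on convergence.

Theorem 6.1 would be of little use if step (b) discarded the progress made in the cycle. In exact arithmetic, the search space is spanned by the vectors $\pi(A)x$, with $x$ in the range of $X$ and $\pi$ a polynomial of degree at most $m$. We compare the range of $V$ with this space.

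Let $W(A)$ be the numerical range. We use the theorem of Crouzeix and Palencia [6], that $\|\pi(A)\|\le(1+\sqrt2)\max_{W(A)}|\pi|$ for every polynomial $\pi$.

**THEOREM 7.1.** *Assume the hypotheses of Theorem 6.1.*

*(i) Let $h_1,\dots,h_m$ be the diagonal entries of $R_{22}$. If $d\ge1$ singular values are discarded, then*

$$h_1h_2\cdots h_m\le(2\tau_\nu)^d .\tag{7.1}$$

*(ii) Suppose also that $c_2(k)\nu\tau\le1$, for a suitable polynomial $c_2$. Let $\Omega$ be a compact convex set of diameter at least $\frac12$ which contains $0$ and $W(A)$. Then for every unit vector $x$ in the range of $X$ and every $\pi$ of degree at most $m$,*

$$\operatorname{dist}\big(\pi(A)x,\ \operatorname{range}V\big)=O(\nu\tau)\max_\Omega|\pi| .\tag{7.2}$$

*Proof.* (i) By (4.1), the columns of $R_{22}$ have norm at most $1+O(\varepsilon)$. By the inequality of the arithmetic and geometric means, the product of its $m-d$ largest singular values is at most

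$$(1+O(\varepsilon))\Big(\frac m{m-d}\Big)^{(m-d)/2}\le(1+O(\varepsilon))\,e^{d/2},$$

an empty product being 1. The other $d$ singular values are at most $\tau_\nu+O(\varepsilon)$. Since $\sqrt e<2$, (7.1) follows for a sufficiently large $c_1$.

(ii) The case $m=0$ follows from (4.1), so let $m\ge1$. Write $x=Qy_0+O(\varepsilon)$, where $y_0=O(1)$ vanishes after its first $p+1$ entries. The form of $H$ shows that $e_k^*\beta(H)y_0=0$ for every polynomial $\beta$ of degree less than $m$.

Let $\mathcal P$ be the set of polynomials of degree at most $m$ that are bounded by 1 on $\Omega$, and put

$$L=\max_{\pi\in\mathcal P}\|\pi(H)y_0\| .$$

Every point of $\Omega$ lies on a segment in $\Omega$ of length at least $\frac14$. Markov's inequality therefore gives $|\pi'|\le8m^2$ on $\Omega$ for $\pi\in\mathcal P$. By convexity, the divided difference $\pi[z,\zeta]$ obeys the same bound on $\Omega\times\Omega$.

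Choose $z_1,\dots,z_m\in\Omega$ to maximize the modulus of the Vandermonde determinant. The associated Lagrange polynomials $\alpha_l$ are bounded by 1 on $\Omega$, and

$$\pi[z,\zeta]=\sum_{l=1}^m\alpha_l(z)\beta_l(\zeta),\qquad\beta_l(\zeta)=\pi[z_l,\zeta].$$

Now $A^jQ-QH^j=\sum_{i<j}A^i(AQ-QH)H^{j-1-i}$. By linearity,

$$\pi(A)Q-Q\pi(H)=\sum_{l=1}^m\alpha_l(A)(AQ-QH)\beta_l(H).$$

Apply this to $y_0$ and use (6.3). The term $ae_k^*$ drops out, and with $y=\pi(H)y_0$ we get

$$\pi(A)x=Qy+O(\nu\tau)(1+L).$$

Further, $y=\pi(0)y_0+H\beta(H)y_0$, where $\beta(\zeta)=\pi[0,\zeta]$. Since $y_0$ lies in the range of $Y$, (6.4) gives $(I-YY^*)y=O(\tau_\nu)L$. Hence

$$\pi(A)x=VY^*y+O(\nu\tau)(1+L).\tag{7.3}$$

By (5.3) and the bound for $\|\pi(A)\|$, it follows that $\|y\|\le3+O(\nu\tau)(1+L)$. Maximizing over $\mathcal P$ gives $L\le7$ if $c_2$ is large enough. Now (7.3) proves (7.2). ∎

For instance, if all $h_j\ge0.1$ and $2\tau_\nu\le10^{-12}$, at most one new direction in twelve is discarded. By (7.2), *a convergence estimate obtained by exhibiting a polynomial bounded on $\Omega$ remains valid, up to an error $O(\nu\tau)$ in the trial vector, however many directions are discarded.* The origin can be placed in $W(A)$ by subtracting a Rayleigh quotient from $A$.

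## 8. Errors in the solutions of shifted systems.

We return to the unmodified process and to (2.1). There is now no truncation, and no vector is orthogonalized twice.

**THEOREM 8.1.** *There are polynomials $c_3$ and $c_4$ with the following property. Let $\|A\|\le1$ and $\|b\|=1$. For every $z$ with $|z|\le1$ and*

$$\sigma_{\min}(A-zI)\ge c_3(n)\varepsilon$$

*there is a $j\le2n-1$ such that the computed $x=x_j(z)$ satisfies*

$$(A+\delta A-zI)x=b+\delta b,\qquad\|\delta A\|,\ \|\delta b\|\le c_4(n)\varepsilon .$$

*If $|z|\ge c_3(n)\varepsilon$, one can take $j=2n-1$.*

The perturbations depend on $z$, but the basis does not.

We begin with some identities. Lemma 4.1 and (3.1) give

$$b=q_1+O(\varepsilon),\qquad AQ_j=Q_{j+1}H_j+O(\varepsilon),\qquad U_{j+1}H_j=O(\varepsilon).$$

Introduce the upper triangular matrix $R_j(z)=(e_1,H_j(z))$, with $R_0(z)=(1)$. Since $U_{j+1}e_1=0$, the vector $g=\xi e_1+H_j(z)y$ satisfies

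$$Q_{j+1}g=\xi q_1+(A-zI)Q_jy+O(\varepsilon)\|y\|,\tag{8.1}$$

$$U_{j+1}g=-z\begin{pmatrix}U_jy\\0\end{pmatrix}+O(\varepsilon)\|y\| .\tag{8.2}$$

Taking $\xi=0$ and applying (4.2) to both $g$ and $y$, we find

$$\min\big(|z|,\ \sigma_{\min}(A-zI)\big)=O\big(\sigma_{\min}(H_j(z))+\varepsilon\big).\tag{8.3}$$

The main step uses the fact that *the determinant of $R_j(z)$ does not depend on $z$.* This transfers the numerical singularity from $z=0$ to every other shift.

**LEMMA 8.2.** *For all $|z|\le1$, $\ \sigma_{\min}(R_{2n-1}(z))=O(\varepsilon)$.*

*Proof.* Put $j=2n-1$, and let $s_1(z)\ge\dots\ge s_{2n}(z)$ be the singular values of $R_j(z)$.

The $n\times2n$ matrix $(q_1,AQ_j)$ has a null space of dimension at least $n$. For a unit vector $(\xi,y)$ in this space and $z=0$, the right-hand sides of (8.1) and (8.2) are $O(\varepsilon)$. By (4.2), so is $g$. Hence

$$s_{n+1}(0)=O(\varepsilon).\tag{8.4}$$

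The vectors $(\xi,y)$ with $Q_jy=0$ also form a space of dimension at least $n$. On this space $\|U_jy\|\ge\frac12\|y\|$. For a unit vector in it, (8.1), (8.2) and (4.2) give $2n\|g\|\ge\frac12|z|-O(\varepsilon)$. Hence

$$|z|\le4n\,s_n(z)+O(\varepsilon).\tag{8.5}$$

If $s_n(z)\le\varepsilon$ there is nothing to prove. Otherwise (8.5) shows that, for a polynomial $c=c(n)$,

$$s_i(0)\le s_i(z)+|z|\le c\,s_i(z),\qquad1\le i\le n .$$

Therefore

$$s_{2n}(z)^n\prod_{i=1}^ns_i(z)\le|\det R_j(z)|=|\det R_j(0)|\le s_{n+1}(0)^n\,c^n\prod_{i=1}^ns_i(z).$$

The product is positive. Thus $s_{2n}(z)\le c\,s_{n+1}(0)$, and (8.4) completes the proof. ∎

We also need an elementary fact on least squares problems.

**LEMMA 8.3.** *Let $F$ have more rows than columns and full column rank, and suppose that $s=\sigma_{\min}(e,F)\le\frac12\sigma_{\min}(F)$. Then the vector $y$ minimizing $\|e-Fy\|$ satisfies*

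$$\|e-Fy\|\le2s(1+\|y\|).$$

*Proof.* A right singular vector of $(e,F)$ belonging to $s$ has a non-zero first entry. Scale it to $(1,-y')$. Then

$$\|e-Fy\|^2+\|F(y-y')\|^2=\|e-Fy'\|^2\le s^2(1+\|y'\|)^2 .$$

Thus $\|y-y'\|\le\frac12(1+\|y'\|)$, and so $1+\|y'\|\le2(1+\|y\|)$. ∎

*Proof of Theorem 8.1.* Let $\theta$ be a sufficiently large polynomial multiple of $\varepsilon$, and let $c_3(n)\varepsilon$ be a sufficiently large polynomial multiple of $\theta$. The constants in the $O$-terms do not depend on these choices. Since $\sigma_{\min}(A-zI)\le2$, we may assume $2\theta<1$.

We shall choose $j$ so that the computed $y$ in (2.1) and $g=e_1-H_j(z)y$ satisfy

$$\|g\|=O(\theta)(1+\|y\|),\qquad\|U_jy\|\le\tfrac14(1+\|y\|).\tag{8.6}$$

Suppose first that $|z|\ge\theta$, and take $j=2n-1$. By (8.3), $\theta=O(\sigma_{\min}(H_j(z))+\varepsilon)$. Together with Lemma 8.2, this shows that Lemma 8.3 applies to the perturbed problem of which $y$ is the exact solution. Hence $\|g\|=O(\varepsilon)(1+\|y\|)$. By (8.2), $\|U_jy\|=O(\varepsilon/\theta)(1+\|y\|)$, and (8.6) holds.

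Suppose next that $|z|<\theta$. Let $j$ be the first index with $\sigma_{\min}(R_j(z))\le2\theta$. By Lemma 8.2, $1\le j\le2n-1$. Then $\sigma_{\min}(R_{j-1}(0))>\theta$. Since $U_jR_{j-1}(0)=O(\varepsilon)$, we get $\|U_j\|\le\frac14$, and by (4.2), $\sigma_{\min}(Q_j)\ge\frac14$. Now (8.1) with $\xi=0$ gives

$$\sigma_{\min}(A-zI)=O\big(\sigma_{\min}(H_j(z))+\varepsilon\big).$$

By the choice of $c_3$, $\sigma_{\min}(H_j(z))\ge10\theta$. Lemma 8.3 again applies to the perturbed problem and yields (8.6).

In both cases (4.2) and (8.6) give $\|y\|\le1+4\|Q_jy\|$. The computed solution is $x=Q_jy+O(\varepsilon)\|y\|$, so $1+\|y\|=O(1+\|x\|)$. By (8.1),

$$r:=b-(A-zI)x=O(\theta)(1+\|x\|).$$

The theorem follows with

$$\delta b=-\frac r{1+\|x\|},\qquad\delta A=\frac{rx^*}{\|x\|(1+\|x\|)},$$

where $\delta A=0$ if $x=0$. ∎

**COROLLARY.** *If $\lambda$ is an eigenvalue of $A$ with unit left eigenvector $v$, and $v^*b\ne0$, then*

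$$\sigma_{\min}(H_{2n-1}(\lambda))=O(\varepsilon/|v^*b|).$$

*Proof.* By Lemma 8.2 there is a unit vector $(\xi,y)$ with $g=O(\varepsilon)$ at $z=\lambda$. Multiplying (8.1) by $v^*$ gives $\xi\,v^*b=O(\varepsilon)$. If $|\xi|\le\frac12$, the claim follows from $H_{2n-1}(\lambda)y=g-\xi e_1$. Otherwise $v^*b=O(\varepsilon)$, and the claim is trivial. ∎

Thus every eigenvalue that is well represented in $b$ shows up in the rectangular Hessenberg matrix within $2n-1$ steps.

## 9. The number of steps.

For $n=2$, the example of Section 2 shows in actual floating point arithmetic that $2n-2$ steps do not suffice. For general $n$ we prove this within the model of Section 3.

**THEOREM 9.1.** *Let $n\ge2$ and $K>0$. For all sufficiently small $\varepsilon$ there are real $A$, $b$, $z$ with $\|A\|\le1$, $\|b\|=1$, $|z|\le1$ and $\sigma_{\min}(A-zI)\ge K\varepsilon$, and errors obeying (3.1)–(3.3), such that*

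$$\|b-(A-zI)x_j(z)\|\ge\tfrac14K\varepsilon\,(1+\|x_j(z)\|),\qquad1\le j\le2n-2 .$$

*Proof.* We may assume that $K$ is large in terms of $n$. Put $\rho=K\varepsilon$ and

$$A=\tfrac12I+\rho C,\qquad b=e_1,\qquad z=\tfrac12 ,$$

where $Ce_i=e_{i+1}$ for $i<n$ and $Ce_n=e_1$. Then $\sigma_{\min}(A-zI)=\rho$. Step $j$ is the orthogonalization of $Aq_j$. We make one error in each odd step and no others.

Let $\mathcal M_i$ be the set of real vector functions of $\rho$, analytic at 0, whose entry $l$ is divisible by $\rho^{\,l-i}$ for every $l>i$. This set is closed under addition, under multiplication by analytic scalars, and under multiplication by $A$. It is contained in $\mathcal M_{i+1}$. If $v\in\mathcal M_i$ and $v(0)=0$, then $v/\rho\in\mathcal M_{i+1}$.

Put $\Pi_j=(I-q_jq_j^T)\cdots(I-q_1q_1^T)$ and $\Pi_0=I$. Let $P_i$ be the orthogonal projector onto the span of $e_{i+1},\dots,e_n$. We arrange, for $i=1,\dots,n$, that

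$$q_1,\dots,q_{2i-1}\in\mathcal M_i,\qquad\text{and at }\rho=0:\quad\Pi_{2i-1}=P_i,\quad\Pi_{2i-2}\,q_{2i-1}\ne0 .\tag{9.1}$$

This holds for $i=1$. Suppose that it holds for some $i<n$.

In step $2i-1$ the exact remainder $\Pi_{2i-1}Aq_{2i-1}$ lies in $\mathcal M_i$ and vanishes at $\rho=0$. It therefore equals $\rho v$ with $v\in\mathcal M_{i+1}$. In the last subtraction of this step we commit the error $\rho d$, where $d$ is a constant vector in the span of $e_1,\dots,e_{i+1}$. By (9.1), the vector entering this subtraction does not vanish at $\rho=0$. So (3.2) is satisfied for all small $\rho$, provided that $d$ is small enough.

We choose $d$ so that $q_{2i}=(v+d)/\|v+d\|$ has at $\rho=0$ the form

$$q_{2i}=\alpha e_{i+1}+\beta u,\qquad\alpha\beta\ne0,$$

where $u$ is a unit vector in the span of $e_1,\dots,e_i$. Put $u'=\beta e_{i+1}-\alpha u$. At $\rho=0$ we have

$$\Pi_{2i}\,q_{2i}=\alpha\beta u',\qquad\Pi_{2i}\,u'=\beta^2u' .$$

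Step $2i$, performed exactly, thus gives $h_{2i+1,2i}=\frac12|\alpha\beta|$ and $q_{2i+1}=\pm u'$ at $\rho=0$. In particular $q_{2i},q_{2i+1}\in\mathcal M_{i+1}$. At $\rho=0$ these two vectors are an orthonormal basis of the span of $e_{i+1}$ and $u$, so $\Pi_{2i+1}=P_{i+1}$. This proves (9.1) for $i+1$.

Now let $j\le2n-2$ and $x=Q_jy=x_j(z)$, and let $\rho\to0$. We have $\|H_j(z)y\|\le1$. Since $K$ is large, (8.3) shows that $\rho\|y\|$ stays bounded. The vectors $q_1,\dots,q_{2n-3}$ lie in $\mathcal M_{n-1}$, so their last entries are divisible by $\rho$. If $j=2n-2$, the last entry of $y$ is bounded, because $h_{2n-1,2n-2}$ has a positive limit. In every case the last entry of $x$ stays bounded.

The first entry of $r=e_1-\rho Cx$ therefore tends to 1, and $\|r\|\ge\frac12\ge\rho$ for small $\rho$. Also $\rho\|x\|\le\|r\|+1\le3\|r\|$. Adding these inequalities gives $\rho(1+\|x\|)\le4\|r\|$. ∎

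## 10. Conclusions.

Loss of orthogonality in the modified Gram–Schmidt Arnoldi process does not destroy the information needed for shifted systems or for eigenvalues, even when the basis becomes singular. For numerically non-singular shifted systems no change in the algorithm is required. The price is at most $n-1$ additional steps. For eigenvalues, the example of Section 2 shows that the Hessenberg matrix cannot be used as it stands. The harmful directions can, however, be found from the triangular factor alone.

To leading order, one cycle of the restarted method spends $nk^2+2\ell nk$ multiplications on orthogonalization. Reorthogonalization in every step takes $2n(k^2-p^2)$. Both methods also need $k-p$ products with $A$, about $nkp$ multiplications for the restart, and work on matrices of order $k$.

We always have $\ell\le\lceil t/2\rceil$, and $\ell\le2$ when $\sigma\ge2^{t/2}\tau/4$. Thus the orthogonalization work is halved when $p$ and $\ell$ are small compared with $k$. There is no saving when $p\ge k/\sqrt2$. Randomized orthogonalization [2], [10] can have a lower operation count, whereas the present bounds are deterministic and hold for every matrix.

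We have not optimized the polynomials $c_1,\dots,c_4$, and we report no numerical experiments. The best practical value of $\tau$ remains to be determined. For $n>2$, Theorem 9.1 does not assert that a particular rounding rule produces the errors used in its proof.
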